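# A Sharp Buser Inequality by Multi-step Ricci Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the lazy simple random walk on a finite graph of maximal degree $\Delta$, equipped with the graph distance. Let $M=\sup_k(1-\kappa_k)$ be the constant that appears in Paulin's multi-step coarse Ricci curvature bounds. When $M=1$, walks started at neighbours are known to be at total variation distance $O_\Delta(t^{-1/2})$, and the conductance and spectral gap satisfy Buser's inequality $\Phi\gtrsim_\Delta\sqrt\gamma$. We show that only a logarithm of these estimates survives when $M$ is merely bounded. The total variation distance is at most $CM\log\Delta/\log t$, and $\Phi\ge c\gamma\log(1/\gamma)/(M\log\Delta)$. Abelian covers of butterfly graphs show that both bounds are optimal up to universal constants, for every $\Delta\ge4$ and every bound on $M$ above a universal constant. The construction also gives 4-regular graphs on $n$ vertices with bounded $M$ and conductance of order $1/\log\log n$, which is the largest possible order.

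*AMS classification:* 60J10, 05C81, 05C48.

*Keywords:* Ricci curvature, Markov chain, Buser inequality, spectral gap, conductance.

## 1. Introduction

The multi-step coarse Ricci curvature of a Markov kernel $P$ on a metric space $(\Omega,d)$ is defined in Paulin (2016) by
$$1-\kappa_k=\sup_{x\ne y}\frac{W_1(P_x^k,P_y^k)}{d(x,y)}.$$
For $k=1$ it is the curvature $\kappa$ of Ollivier (2009). The total amount of negative curvature is measured by
$$M=\sup_{k\ge0}(1-\kappa_k),$$
which equals 1 if and only if $\kappa\ge0$.

Paulin showed that Ollivier's spectral, diameter and concentration bounds tolerate negative curvature. It is enough that $\kappa_k>0$ for some $k$, and the cost is typically that $1/\kappa$ becomes $Mk/\kappa_k$. In particular, a chain with bounded $M$ obeys essentially the same bounds as a non-negatively curved one.

For non-negatively curved graphs, much stronger results have been found since. Paulin's bound $\gamma\ge\kappa_k/k$ gives conductance $\Phi\ge1/(4k)$ when $\kappa_k\ge1/2$. If also $\kappa\ge0$ and the degrees are bounded, the Buser inequality of Münch (2023) improves this to $\Phi\gtrsim k^{-1/2}$. Can the multi-step theory be improved in the same way, at the price of a function of $M$?

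We show that it can be improved by exactly one logarithm. In the table, the degrees are bounded, $n$ is the number of vertices, and $\delta(t)$ is the largest total variation distance at time $t$ between walks started at neighbours.

| Quantity | $M=1$ (known) | $M$ bounded (this paper) |
|---|---|---|
| $\delta(t)$ | $\lesssim t^{-1/2}$ | $\lesssim 1/\log t$ |
| $\Phi$, given the spectral gap $\gamma$ | $\gtrsim\sqrt\gamma$ | $\gtrsim\gamma\log(1/\gamma)$ |
| $\Phi$, given $\kappa_k\ge1/2$ | $\gtrsim k^{-1/2}$ | $\gtrsim(\log k)/k$ |
| $\Phi$, given $n$ | $\lesssim n^{-c}$ | $\lesssim1/\log\log n$ |

Every entry in the last column is attained by 4-regular graphs whose $M$ is at most a universal constant. In the first two rows we also find the optimal dependence on $M$ and on the degree. The inequalities have short proofs, and most of the work goes into the examples. Their curvature is controlled at all times by a non-Markovian coupling, which rests on an estimate for the range of the one-dimensional random walk.

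Section 2 fixes the notation and Section 3 states the results. The examples are built in Section 4. Section 5 proves the total variation bound and the curvature bound for the examples.

We close with some comments on earlier work. The inequality of Buser (1982) was given a semigroup proof by Ledoux (1994), whose argument we use in Lemma 3.3. Versions for graphs are due to Klartag, Kozma, Ralli and Tetali (2016) for the Bakry–Émery curvature, Kempton, Lippner and Münch (2019) for a large scale curvature, and Münch (2023) for Ollivier's curvature.

The closest results to ours assume $M=1$. Salez (2022) ruled out bounded degree expanders in that case, answering Problem T of Ollivier (2010). Münch and Salez (2023) proved $\delta(t)\le\sqrt{20\Delta/(t+1)}$ and derived quantitative bounds on the conductance. We follow their method in Proposition 3.7. Polynomial volume growth was proved by Brena, Hutchcroft and Münch (2026) for transitive graphs, and by Bai, Cheng and Hua (2026) for all bounded degree graphs. This gives the bound $n^{-c}$ in the table.

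Our construction borrows two ideas. Using a small graph to select generators of a large abelian group comes from Alon, Lubotzky and Wigderson (2001). Placing non-commuting lamp operations far apart on a line is a feature of the groups of Brieussel and Zheng (2021).

## 2. Preliminaries

Throughout, $G$ is a finite connected simple graph with $n\ge2$ vertices, degrees at most $\Delta\ge2$, and graph distance $d$. The kernel $P$ is the lazy simple random walk: $P(x,x)=1/2$, and $P(x,y)=1/(2\deg x)$ for $x\sim y$. Its stationary distribution is $\pi$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

### 2.1. Ricci curvature

We write $P_x^k=P^k(x,\cdot)$, and $W_1$ for the $L^1$ Wasserstein distance on $(G,d)$. By the geodesic property (Paulin, 2016, Proposition 3.1),
$$1-\kappa_k=\max_{x\sim y}W_1(P_x^k,P_y^k).$$
Let
$$\delta(t):=\max_{x\sim y}d_{\mathrm{TV}}(P_x^t,P_y^t).$$
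This is non-increasing in $t$, and
$$1-\kappa_k\le\operatorname{diam}(G)\,\delta(k).\tag{2.1}$$

### 2.2. Spectral gap and conductance

Let $Q(x,y):=\pi(x)P(x,y)$ and $\mathcal E(f):=\frac12\sum_{x,y}Q(x,y)(f(x)-f(y))^2$. The spectral gap and the conductance are
$$\gamma:=\min_{f\text{ non-constant}}\frac{\mathcal E(f)}{\operatorname{Var}_\pi f},\qquad \Phi:=\min_{0<\pi(U)\le1/2}\frac{Q(U,U^c)}{\pi(U)}.$$
The spectrum of $P$ lies in $[0,1]$, and $\gamma\le2\Phi$. If $t_{\mathrm{mix}}$ is the mixing time at level $1/4$, then
$$\delta(s+jt_{\mathrm{mix}})\le2^{-j}\delta(s)\qquad(s,j\ge0).\tag{2.2}$$
These facts are standard; see Levin and Peres (2017). We also use the bound $\gamma\ge\kappa_k/k$ (Paulin, 2016, Proposition 3.5).

## 3. Results

We state each inequality together with the theorem showing that it is optimal. In these theorems $C_0$ is a fixed, sufficiently large universal constant. Theorem 3.1 is proved in Section 5.1, and Theorems 3.2, 3.6 and 3.8 in Section 4.

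### 3.1. Total variation bounds

**Theorem 3.1 (Logarithmic smoothing).** *For every $G$ and every $t\ge2$,*
$$\delta(t)\le C\,\frac{M\log\Delta}{\log t}.$$

**Theorem 3.2 (Optimality of the smoothing rate).** *For every $\Delta\ge4$, $M_0\ge C_0$ and $t\ge2$, there is a regular graph of degree at most $\Delta$ with $M\le M_0$ and*
$$\delta(t)\ge c\min\left\{1,\frac{M_0\log\Delta}{\log t}\right\}.$$

Thus the worst case is determined up to universal constants in all three parameters.

### 3.2. Spectral bounds

The next lemma is Ledoux's argument in discrete time.

**Lemma 3.3.** *With $T=\lceil1/\gamma\rceil$, we have $\Phi\sum_{s=0}^{T-1}\delta(s)\ge5/16$.*

*Proof.* Let $U$ attain $\Phi$. By reversibility,
$$\langle 1_U,(P^s-P^{s+1})1_U\rangle_\pi=\sum_{x\in U,\,y\notin U}Q(x,y)\big(P^s1_U(x)-P^s1_U(y)\big)\le Q(U,U^c)\,\delta(s).$$
Summed over $s<T$, the left hand side is at least $(1-(1-\gamma)^T)\pi(U)\pi(U^c)\ge\frac12(1-e^{-1})\pi(U)$. ∎

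**Theorem 3.4 (Buser inequality).** *For every $G$,*
$$\Phi\ge c\,\frac{\gamma\log(e/\gamma)}{M\log\Delta}.$$

*Proof.* Theorem 3.1 gives $\sum_{s<T}\delta(s)\le CM(\log\Delta)\,T/\log(eT)$. Apply Lemma 3.3 and use $1/\gamma\le T\le2/\gamma$. ∎

**Corollary 3.5.** *If $\kappa_k\ge1/2$, then $\Phi\ge c\log(ek)/(kM\log\Delta)$.*

*Proof.* We have $\gamma\ge1/(2k)$, and $x\log(e/x)$ is increasing on $(0,1]$. ∎

**Theorem 3.6 (Optimality of the Buser inequality).** *Let $\Delta\ge4$.*

*(i) For every $M_0\ge C_0$, there is a sequence of regular graphs of degree at most $\Delta$ with $M\le M_0$, $\gamma\to0$ and*
$$\Phi\le C\,\frac{\gamma\log(1/\gamma)}{M_0\log\Delta}.$$

*(ii) There are regular graphs of degree at most $\Delta$ with $M\le C_0$, and corresponding integers $k\to\infty$, such that*
$$\kappa_k\ge\frac12,\qquad \Delta^{\operatorname{diam}(G)/30}\le\frac1\gamma\le k\le\frac C\gamma,\qquad \Phi\le C\,\frac{\log k}{k\log\Delta}.$$

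**Remark.** By (i), no inequality $\Phi\ge c(M,\Delta)\gamma^a$ with $a<1$ can hold.

The graphs in (ii) are a favourable case for the multi-step method, since $M$ is bounded and $\kappa_k/k$ gives the correct order of $\gamma$. Nevertheless, their relaxation time is exponential in their diameter. When $M=1$, (2.1) and the bound of Münch and Salez give $\kappa_k\ge1/2$ for all $k\ge80\Delta\operatorname{diam}(G)^2$, which is a polynomial converse to Paulin's Bonnet–Myers theorem. Part (ii) shows that this converse fails for bounded $M$.

### 3.3. Expansion bounds

**Proposition 3.7.** *If $n\ge16$, then $\Phi\le CM\log\Delta/\log\log n$.*

*Proof.* The claim is trivial unless $n$ is large and $\log\Delta\le\log\log n$. Let $t=\lceil\sqrt{\log n}\rceil$. A ball of radius $2t$ has stationary measure at most $\Delta^{2t+2}/n\le1/2$. Hence, for independent $x,y\sim\pi$, the measures $P_x^t$ and $P_y^t$ have disjoint supports with probability at least $1/2$.

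Every function $f$ satisfies
$$\Phi\sum_{x,y}\pi(x)\pi(y)|f(x)-f(y)|\le\sum_{x,y}Q(x,y)|f(x)-f(y)|.$$
For indicators this follows from the definition of $\Phi$, and the general case follows by integrating over level sets. Taking $f=P^t(\cdot,z)$ and summing over $z$ gives $\Phi\le\delta(t)$. Now apply Theorem 3.1. ∎

**Theorem 3.8 (Near-expanders with bounded $M$).** *For every $\Delta\ge4$, there are arbitrarily large regular graphs of degree at most $\Delta$ with $M\le C_0$,*
$$\Phi\ge c\,\frac{\log\Delta}{\log\log n},\qquad\text{and}\qquad\gamma\ge c\left(\frac{\log\Delta}{\log\log n}\right)^2.$$

**Remark.** Together, these two results determine the largest order of the conductance for each fixed bound $M_0\ge C_0$. They do not determine the largest order of the spectral gap. We also do not know whether our theorems remain optimal for $M$ close to 1, or for vertex-transitive graphs.

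## 4. Examples

All the examples belong to one family, described in Section 4.1. Section 4.2 treats the members that prove Theorems 3.2 and 3.6, and Section 4.3 those that prove Theorem 3.8.

### 4.1. Covers of the butterfly graph

Fix an even integer $q\ge2$ and integers $g\ge3$, $K\ge4$. Let
$$L:=Kg,\qquad \mathcal I:=\{g,g+1,\dots,L-g\}\subset\mathbb Z_L .$$
Fix a group $A=\mathbb Z_2^r$ and a *label map* $\alpha:\mathbb Z_q^{\mathcal I}\to A$. Write the elements of $\Sigma:=A\times\mathbb Z_q^{\mathbb Z_L}$ as $\omega=(v,u)$. We call $u_{\mathcal I}=(u_i)_{i\in\mathcal I}$ the *address*.

For each $i\in\mathbb Z_L$, define an action of $\mathbb Z_q$ on $\Sigma$ by
$$\Theta_i^\xi(v,u):=(v,\,u+\xi e_i)\quad(i\ne0),\qquad \Theta_0^\xi(v,u):=(v+\xi\,\alpha(u_{\mathcal I}),\,u+\xi e_0).$$
The last formula makes sense because $q$ is even. Two of these actions commute unless one has index 0 and the other has index in $\mathcal I$. In particular,
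$$\text{the actions with any }g\text{ consecutive indices commute.}\tag{4.1}$$

The graph $G$ has vertex set $\Sigma\times\mathbb Z_L$, and joins $(\omega,h)$ to $(\Theta_h^\xi\omega,h+1)$ for every $\xi\in\mathbb Z_q$. It is simple and $2q$-regular. We call $h$ the *head*. Under $P$, the head performs a lazy simple random walk on $\mathbb Z_L$. Whenever it crosses the edge between $i$ and $i+1$, which we call edge $i$, the map $\Theta_i^\xi$ is applied with a fresh uniform $\xi$.

Forgetting $v$ gives a covering map from $G$ to the wrapped butterfly graph $\mathsf B$ on $\mathbb Z_q^{\mathbb Z_L}\times\mathbb Z_L$. Translations of $v$ are automorphisms of $G$. One turn of the head can set every coordinate of $u$, so $\operatorname{diam}(\mathsf B)\le2L$.

The idea is as follows. A discrepancy created at edge 0 becomes long-lived only if the head reaches $\mathcal I$ before returning. This has probability of order $1/g$, while the resulting distance is of order $L$. The next proposition, proved in Section 5.3, turns this idea into a bound for all edges and all times.

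**Proposition 4.1 (Curvature of the covers).** *Suppose that $G$ is connected. Then*
$$\delta(g^2)\le C/g,\qquad M\le C\big(1+\operatorname{diam}(G)/g\big).$$
*If $K=4$, then $M\le C$, whatever the choice of $A$ and $\alpha$.*

We will need a simple coupling on $\mathsf B$.

**Lemma 4.2.** *Any two walks on $G$ have a Markovian coupling under which their projections to $\mathsf B$ agree from a stopping time $\tau$ onwards, with $\mathbb E\tau\le3L^2$. The difference of their $v$-coordinates is constant after $\tau$.*

*Proof.* Until the heads meet, toss a fair coin at each step to decide which walk moves. This takes expected time at most $L^2/4$. From then on, move the heads together, and give the same new value to the coordinate of $u$ at each edge crossed. The projections agree once all $L$ edges have been crossed, which takes expected time at most $2L^2$. After this, both walks use the same $\xi$ and have the same address. ∎

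To bound $\gamma$ and $\Phi$ from below, we use a path whose head always moves to the right. Let $\omega_0$ be uniform on $\Sigma$, and let $(\xi_j)_{j\in\mathbb Z}$ be independent and uniform on $\mathbb Z_q$, independent of $\omega_0$. Define
$$\omega_{j+1}=\Theta_j^{\xi_j}\omega_j,\qquad x_j=(\omega_j,\,j\bmod L)\qquad(j\in\mathbb Z).\tag{4.2}$$
Each $\omega_j$ is uniform and independent of the sequence $(\xi_i)$. The numbers $D_j:=\mathbb E(f(x_{j+1})-f(x_j))^2$ are $L$-periodic in $j$, and
$$\mathcal E(f)=\frac1{4L}\sum_{j=0}^{L-1}D_j.\tag{4.3}$$

For a character $\chi$ of $A$, let $\epsilon_\chi$ be the fraction of addresses with $\chi(\alpha(u_{\mathcal I}))=-1$. Let
$$\rho:=\max_{\chi\ne1}\max\{\epsilon_\chi,1-\epsilon_\chi\},$$
with $\rho:=0$ if $A$ is trivial.

**Proposition 4.3 (Expansion of the covers).** *We have $\Phi\ge(1-\rho)/(16L)$ and $\gamma\ge(1-\rho)/(32L^2)$. In particular, $G$ is connected if $\rho<1$.*

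*Proof.* Let $H$ be uniform on $\{0,\dots,L-1\}$ and $m$ uniform on $\{3L+1,\dots,4L\}$, independent of each other and of the path. Let $\mathcal R$ be the transition operator from $x_H$ to $x_{H+m}$. It preserves $\pi$. It also preserves each of the mutually orthogonal spaces
$$V_\chi:=\{\chi(v)\phi(u,h)\}.$$
We claim that $\mathcal R$ has norm at most $\rho$ on functions of mean zero.

The projection of $x_{H+m}$ to $\mathsf B$ is uniform and independent of $x_H$. Hence $\mathcal R$ annihilates the mean zero functions in $V_1$.

Now let $\chi\ne1$. Let $\Pi_i$ be the orthogonal projection that averages over the action $\Theta_i$, and let $\Pi_*=\Pi_1\cdots\Pi_{L-1}$. For fixed $H$ and $m$, the transition operator is a product of more than $3L$ consecutive projections. It therefore contains the factor $\Pi_*\Pi_0\Pi_*$. This factor maps $\chi(v)\phi(u_0)$ to
$$\chi(v)\Big[(1-\epsilon_\chi)\,\mathbb E_\xi\,\phi(u_0+\xi)+\epsilon_\chi\,\mathbb E_\xi(-1)^\xi\phi(u_0+\xi)\Big].$$
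The two expectations are the orthogonal projections of $\phi$ onto $1$ and onto $(-1)^{u_0}$. So the factor has norm at most $\rho$, and the claim follows.

Consequently, every $f$ satisfies
$$(1-\rho)\operatorname{Var}_\pi f\le\tfrac12\,\mathbb E\big(f(x_{H+m})-f(x_H)\big)^2.$$
By Cauchy–Schwarz and (4.3), the right hand side is at most $32L^2\mathcal E(f)$. For $f=1_U$, the triangle inequality bounds it instead by $8L\,\mathcal E(f)=8L\,Q(U,U^c)$. ∎

Given $\Delta\ge4$, we always choose $q=2\lfloor\Delta/4\rfloor$. Then $2q\le\Delta\le q^3$.

### 4.2. Two sheets joined at a single address

Let $A=\mathbb Z_2$. Let $\alpha(u_{\mathcal I})=1$ if $u_{\mathcal I}=0$, and $\alpha(u_{\mathcal I})=0$ otherwise. Put $\epsilon:=q^{-|\mathcal I|}$. Since $|\mathcal I|=(K-2)g+1>L/2$, we have
$$\epsilon\le q^{-Kg/2},\qquad\epsilon\le2^{-7},\qquad L\epsilon\le1.$$

**Proposition 4.4.** *This graph satisfies $\operatorname{diam}(G)\le5L$, $M\le CK$, $t_{\mathrm{mix}}\le C/\gamma$, and*
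$$\frac{\epsilon}{160\,gL}\le\gamma\le2\Phi\le\frac{\epsilon}{2L}.\tag{4.4}$$
*In particular, $\Phi\le40g\gamma$.*

*Proof.* **Diameter and curvature.** Any target can be reached as follows. Bring the head to 1, and make three turns to the right. In the first turn, set the address to zero and use edge 0 to set $v$. In the second, make the address non-zero and use edge 0 to set $u_0$. In the third, set the other coordinates of $u$. Finally, move the head into place. This takes at most $5L$ steps, so $M\le CK$ by Proposition 4.1.

**Conductance.** For the indicator of $\{v=0\}$, we have $D_0=\epsilon/2$ and $D_1=\dots=D_{L-1}=0$. Thus $\Phi\le\epsilon/(4L)$ by (4.3).

**Spectral gap.** It suffices to treat even and odd functions of $v$ separately. Even functions are functions on $\mathsf B$. By Proposition 4.3 with $A$ trivial, their gap is at least $1/(32L^2)\ge\epsilon/(32L)$.

Let $f=(-1)^v\phi(u,h)$ be odd, and let $\|f\|$ be its $L^2(\pi)$ norm. Consider the path (4.2), and the event $F$ that $v$ changes between times 0 and 1. It has probability $\epsilon/2$, and it requires the address to be zero at time 0.

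Given $(x_j,x_{j+1})$, at least $\min\{(|j|-g)_+,|\mathcal I|\}$ coordinates of the address at time 0 are independent and uniform. Indeed, this many of them are resampled between time 0 and the step from $j$ to $j+1$. Hence
$$\mathbb P(F\mid x_j,x_{j+1})\le p_j:=2^{-(|j|-g)_+}+\epsilon,\qquad\sum_{|j|\le2L}p_j\le2g+8\le5g.$$
It follows that $\mathbb E[(f(x_{j+1})-f(x_j))^2\mid F]\le2p_jD_j/\epsilon$.

Take $m$ uniform on $\{L+1,\dots,2L\}$ and $m'$ uniform on $\{L,\dots,2L-1\}$, independent of each other and of the path. Minkowski's inequality, Cauchy–Schwarz and (4.3) give
$$\mathbb E\big[(f(x_m)-f(x_{-m'}))^2\mid F\big]\le\frac2\epsilon\Big(\sum_{|j|\le2L}p_j\Big)\Big(\sum_{j=-2L}^{2L-1}D_j\Big)\le\frac{160\,gL}{\epsilon}\,\mathcal E(f).\tag{4.5}$$

To bound the left hand side from below, condition on $\omega_0$ and $\omega_1$, whose $v$-coordinates we denote by $v_0$ and $v_1$. Then $x_m$ and $x_{-m'}$ are independent, and each has a uniform projection to $\mathsf B$. The $v$-coordinate of $x_m$ differs from $v_1$ with probability $\epsilon/2$. Likewise, that of $x_{-m'}$ differs from $v_0$ with probability $\epsilon/2$.

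Let $\bar\phi$ be the mean of $\phi$. By Cauchy–Schwarz, the conditional means of $f(x_m)$ and $f(x_{-m'})$ are
$$(-1)^{v_1}(\bar\phi+\beta)\quad\text{and}\quad(-1)^{v_0}(\bar\phi+\beta'),\qquad\text{where }|\beta|,|\beta'|\le\sqrt{2\epsilon}\,\|f\|.$$
On $F$ the two signs are opposite. So the product of the conditional means is at most $(2\sqrt{2\epsilon}+2\epsilon)\|f\|^2\le\|f\|^2/2$. Both conditional second moments equal $\|f\|^2$. The left hand side of (4.5) is therefore at least $\|f\|^2$, and (4.4) follows.

**Mixing time.** By Lemma 4.2, the projection of $P_x^{24L^2}$ to $\mathsf B$ is within $1/8$ of uniform in total variation. Hence $P_x^{24L^2}$ is within $1/8$ of a law whose projection is exactly uniform. Such a law has density at most 2 with respect to $\pi$, so its $L^2(\pi)$ distance from $\pi$ is at most 1. Thus $t_{\mathrm{mix}}\le24L^2+\lceil2/\gamma\rceil$. Finally, $L^2\le L/\epsilon\le1/(2\gamma)$. ∎

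In the next two proofs we take $K=\lfloor M_0/C_1\rfloor$, where $C_1$ is the constant in the bound $M\le C_1K$. Choosing $C_0\ge4C_1$ ensures that $K\ge4$, $K\ge M_0/(2C_1)$ and $M\le M_0$.

*Proof of Theorem 3.2.* Let $g=\max\{3,\lceil2\log t/(K\log q)\rceil\}$, so that $t\le1/\epsilon$. Lemma 3.3, the monotonicity of $\delta$, and (4.4) give
$$\frac5{16}\le\Phi t+\frac{2\Phi}{\gamma}\,\delta(t)\le\frac1{16}+80g\,\delta(t).$$
Thus $\delta(t)\ge1/(320g)$, which implies the claim. ∎

*Proof of Theorem 3.6.* Let $g\to\infty$. By (4.4),
$$\log(1/\gamma)\ge\log(1/\epsilon)\ge\tfrac12Kg\log q.$$
Together with $\Phi\le40g\gamma$, this proves (i).

For (ii), take $K=4$. By (2.1), (2.2) and Proposition 4.1, whenever $k\ge g^2+jt_{\mathrm{mix}}$ we have
$$1-\kappa_k\le20g\cdot2^{-j}\delta(g^2)\le C2^{-j}.$$
Both $g^2$ and $t_{\mathrm{mix}}$ are at most $C/\gamma$. So $\kappa_k\ge1/2$ for $k=\lceil C'/\gamma\rceil$, where $C'\ge1$ is a suitable universal constant. Moreover,
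$$k\ge1/\gamma\ge q^{2g}\ge\Delta^{\operatorname{diam}(G)/30},\qquad\Phi\le40g\gamma\le Cg/k\le\frac{C\log k}{k\log\Delta}.\qquad∎$$

### 4.3. Many sheets with random labels

*Proof of Theorem 3.8.* Take $K=4$, and let $N=q^{2g+1}\ge128$ be the number of addresses. Let $r=\lfloor N/16\rfloor$. Choose the $N$ labels independently and uniformly in $A=\mathbb Z_2^r$, as in Alon and Roichman (1994). By Hoeffding's inequality,
$$\mathbb P(\rho>3/4)\le2^r\cdot2e^{-N/8}<1.$$
Fix a label map with $\rho\le3/4$. Propositions 4.1 and 4.3 give $M\le C$, $\Phi\ge c/g$ and $\gamma\ge c/g^2$. Since $n\ge2^r$, we have $\log\log n\ge cg\log q\ge cg\log\Delta$. It remains to let $g\to\infty$. ∎

## 5. Proofs of the smoothing and curvature bounds

### 5.1. Smoothing

The proof is a quantitative form of the classical observation that a bounded harmonic function is nearly constant around the position of the walk at most times.

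*Proof of Theorem 3.1.* Let $R=\lfloor\log t/(2\log(2\Delta))\rfloor$. If $R=0$ there is nothing to prove. Otherwise, $t\ge(2\Delta)^{2R}\ge4R$.

Fix $x\sim y$ and a function $f$ with values in $[0,1]$. Put $f_s=P^{t-s}f$. By laziness, $P^k$ is a mixture of powers of the non-lazy kernel, with $\mathrm{Bin}(k,1/2)$ weights. The laws $\mathrm{Bin}(k,1/2)$ and $\mathrm{Bin}(k+1,1/2)$ are within $k^{-1/2}$ in total variation. Therefore
$$\|f_s-f_{s+R}\|_\infty\le R\sqrt{2/t}\qquad\text{if }s+R\le t/2.\tag{5.1}$$

Let $X$ be the walk from $x$. Then $f_s(X_s)$ is a martingale with values in $[0,1]$. The second moments of its increments over disjoint intervals sum to at most $1/4$. There are at least $t/(4R)$ consecutive intervals of length $R$ in $[0,t/2]$. So some $s\le t/2-R$ satisfies
$$\mathbb E\big(f_{s+R}(X_{s+R})-f_s(X_s)\big)^2\le R/t.$$
If $d(z,z')\le R$, then $P^R(z,z')\ge(2\Delta)^{-R}\ge t^{-1/2}$. Consequently,
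$$\mathbb E\max_{z:\,d(X_s,z)\le R}\big(f_{s+R}(z)-f_s(X_s)\big)^2\le Rt^{-1/2}.\tag{5.2}$$

Couple $X_s$ with $Y_s\sim P_y^s$ so that $\mathbb E\,d(X_s,Y_s)\le M$. Use Markov's inequality on the event $d(X_s,Y_s)>R$, and (5.1) and (5.2) on its complement. This gives
$$|P^tf(x)-P^tf(y)|\le\mathbb E|f_s(X_s)-f_s(Y_s)|\le\frac M{R+1}+R\sqrt{2/t}+R^{1/2}t^{-1/4}.$$
Since $R\le\log t$, the last two terms are at most $C/\log t$. The first is at most $4M\log\Delta/\log t$. ∎

### 5.2. The range of the one-dimensional walk

Let $S$ be the lazy simple random walk on $\mathbb Z$. Its *range* at a given time is the interval $[a,b]$ of sites visited so far, and the *width* of the range is $b-a$. Let $\theta$ be the first time at which the width equals $g$.

Fix $1\le t\le g^2$ and put $\zeta=t\wedge\theta$. The *record* of the walk is
$$Z:=\Big(\min_{s\le\zeta}S_s,\ \max_{s\le\zeta}S_s,\ S_\zeta,\ \zeta\Big).$$
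Let $\mu_h$ be the law of $Z$ when $S_0=h$, and let $w(z)$ be the width of a record $z$.

**Lemma 5.1.** *We have $\sum_z\big(w(z)+\sqrt t\,\big)\,|\mu_0(z)-\mu_1(z)|\le C$.*

*Proof.* Every record is a translate of a unique record of the form $(0,w,e,s)$, which we call its *shape*. Fix a shape that occurs with positive probability, and let
$$\psi(h):=\mu_h(0,w,e,s),\qquad\Psi:=\sum_h\psi(h).$$
The function $\psi$ vanishes outside $\{0,\dots,w\}$. By translation invariance, $\Psi$ is the probability of the shape, and the contribution of this shape to the sum in the lemma is
$$(w+\sqrt t\,)\sum_{h\in\mathbb Z}|\psi(h+1)-\psi(h)|.$$

**Step 1: $\psi$ is almost convex.** Suppose that $w\ge2$. For $m\ge0$, let $\psi_m(h)$ be the probability, starting from $h$, that at time $m$ the range is $[0,w]$ and the position is $e$. If $w=g$, require also that $\theta=m$. Then $\psi=\psi_s$. For $0<h<w$, conditioning on the first step gives
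$$\psi_m(h-1)-2\psi_m(h)+\psi_m(h+1)=4\big(\psi_{m+1}(h)-\psi_m(h)\big).\tag{5.3}$$

Consider a path counted by $\psi_m(h)$. Cut it at the first time by which both 0 and $w$ have been visited, and at the preceding visit to the opposite endpoint. The middle piece crosses the interval, with all its intermediate positions in $\{1,\dots,w-1\}$. Given the direction of this crossing, the three pieces may be chosen independently of one another. Therefore
$$\sum_m\psi_m(h)y^m=\Gamma(y)\,\Lambda(y),$$
where $\Lambda$ is a power series with non-negative coefficients. Here $\Gamma$ is the generating function of a crossing, which is the same in both directions.

Let $P_w$ be the kernel of $S$ restricted to $\{1,\dots,w-1\}$. It is tridiagonal, with eigenvalues $\lambda_j=\cos^2(j\pi/(2w))$ for $1\le j<w$. Cramer's rule gives the classical factorisation
$$\Gamma(y)=(y/4)^2\big[(\mathrm{Id}-yP_w)^{-1}\big]_{1,w-1}=\frac{(y/4)^w}{\prod_{j=1}^{w-1}(1-\lambda_jy)}.$$
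All the $\lambda_j$ are non-negative, so $(1-\lambda_1y)\Gamma(y)\Lambda(y)$ has non-negative coefficients. In other words, $\psi_{m+1}(h)\ge\lambda_1\psi_m(h)$. Since $4(1-\lambda_1)\le10/w^2$, equation (5.3) yields
$$\psi(h-1)-2\psi(h)+\psi(h+1)\ge-10\,\psi(h)/w^2\qquad(0<h<w).$$

**Step 2: the variation of $\psi$.** Define $\varphi$ on $\{0,\dots,w\}$ by $\varphi(0)=\varphi(1)=0$, with second difference $10\psi(h)/w^2$ at each interior point $h$. Then $\varphi$ is non-decreasing, and $\varphi(w)\le10\Psi/w$.

The function $\psi+\varphi$ is convex and non-negative. Its variation on $\{0,\dots,w\}$ is therefore at most the sum of its endpoint values. Adding the variation of $\varphi$ and the two boundary jumps of $\psi$, we obtain
$$\sum_{h\in\mathbb Z}|\psi(h+1)-\psi(h)|\le2\psi(0)+2\psi(w)+\frac{40\Psi}{w+1}.$$
This inequality is trivially true for $w\le1$ as well.

Now start $S$ from 0. Let $W=w(Z)$, and let $B$ be the event that $\min_{s\le\zeta}S_s=0$. Summing over shapes and using reflection symmetry, we bound the sum in the lemma by
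$$4\,\mathbb E\big[(W+\sqrt t\,)1_B\big]+40\,\mathbb E\left[\frac{W+\sqrt t}{W+1}\right].\tag{5.4}$$

**Step 3: bounding (5.4).** The exit time from $[-w,w]$ has mean $2(w+1)^2$. Hence $\mathbb P(W\le w)\le2(w+1)^2/t$ for $w<g$. The same bound is trivial for $w\ge g$. Thus
$$\mathbb E\frac1{W+1}=\sum_{w\ge0}\frac{\mathbb P(W\le w)}{(w+1)(w+2)}\le\sum_{w\ge0}\min\Big\{\frac2t,\frac1{(w+1)^2}\Big\}\le\frac C{\sqrt t}.$$

Let $\ell=\lceil\sqrt t\,\rceil\le g$, and let $\eta$ be the exit time from $\{0,\dots,\ell-1\}$. Then $\eta\le\theta$, $\mathbb E\eta=2\ell$ and $\mathbb P(S_\eta=\ell)=1/(\ell+1)$. Since $B\subset\{S_\eta=\ell\}\cup\{\eta>t\}$, we get
$$\mathbb P(B)\le5/\sqrt t.$$

Finally, let $\sigma$ be the hitting time of $-1$. We have $\sigma\wedge t\le\eta+t\,1\{S_\eta=\ell\}$, so $\mathbb E(\sigma\wedge t)\le5\sqrt t$. On $B$, the width $W$ is at most the maximum of the martingale $1+S_{s\wedge\sigma\wedge t}$. Doob's inequality gives
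$$\mathbb E[W^21_B]\le4\big(1+\tfrac12\mathbb E(\sigma\wedge t)\big)\le14\sqrt t.$$
By Cauchy–Schwarz, $\mathbb E[W1_B]\le\sqrt{70}$. These estimates bound (5.4) by a universal constant. ∎

### 5.3. Curvature of the covers

Let $X$ be the walk on a graph from Section 4.1, and lift its head to a walk $S$ on $\mathbb Z$.

**Lemma 5.2 (Displacement).** *If the range of $S$ at time $s$ has width $w\le g$, then $d(X_0,X_s)\le3w$. Moreover, if $\tau$ is a stopping time of a filtration with respect to which $X$ is a Markov chain with kernel $P$, then*
$$\mathbb E\max_{s\le\tau}d(X_0,X_s)\le24\,(g+\mathbb E\tau/g).$$

*Proof.* By (4.1), the operations performed up to time $s$ can be rearranged into one operation for each edge in the range. Move the head to the left end of the range, perform these operations while moving to the right end, and then move to $S_s$. This takes at most $3w$ steps.

For the second claim, divide time into epochs. Each epoch ends when the range since its beginning reaches width $g$. Its duration $\theta_j$ is independent of the past, and is distributed as $\theta$. Kolmogorov's inequality gives $\mathbb P(\theta\le g^2/4)\le1/2$, so $\mathbb E(\theta\wedge g^2)\ge g^2/8$.

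Let $J$ be the number of epochs that begin strictly before $\tau$. Then $\sum_{j\le J}(\theta_j\wedge g^2)\le\tau+g^2$, and Wald's identity gives $\mathbb EJ\le8(1+\mathbb E\tau/g^2)$. By the first claim, the maximal displacement is at most $3gJ$. ∎

**Lemma 5.3 (An additive bound).** *If $K=4$, then $W_1(P_x^s,P_y^s)\le d(x,y)+Cg$ for all vertices $x,y$ and all $s\ge0$.*

*Proof.* Use the coupling $(X,Y)$ of Lemma 4.2. For $s\ge\tau$, we have $Y_s=X_s+a$ with a fixed $a\in A$. Any vertex $z$ can be joined in at most $2L$ steps to a translate of $X_\tau$. Since translations are automorphisms,
$$d(z,z+a)\le d(X_\tau,Y_\tau)+4L.$$
Thus, for every $s$,
$$d(X_s,Y_s)\le d(x,y)+\max_{j\le\tau}d(x,X_j)+\max_{j\le\tau}d(y,Y_j)+4L.$$
Take expectations, using Lemma 5.2 and $\mathbb E\tau\le3L^2=48g^2$. ∎

*Proof of Proposition 4.1.* Let $x=(\omega,h)$ and $y=(\Theta_h^\xi\omega,h+1)$ be neighbours. Lift their heads to consecutive integers, still denoted by $h$ and $h+1$.

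First suppose that $1\le t\le g^2$. Condition the walk from $x$ on the record $z=(a,b,e,s)$ of its head. By (4.1), the $\Sigma$-coordinate of $X_s$ is uniform on the orbit of $\omega$ under the commuting actions $\Theta_a,\dots,\Theta_{b-1}$. The walk then makes $t-s$ further unconditioned steps. The same description applies to the walk $Y$ from $y$.

If $z$ has positive probability from both starting points, then $[a,b]$ contains $h$ and $h+1$. So $\Theta_h$ is among these actions, and the two orbits coincide. The conditional laws of $X_t$ and $Y_t$ given this record are therefore equal.

Couple the two records maximally. When they agree, take $X_t=Y_t$. Otherwise, sample each endpoint from its conditional law. By Lemma 5.1,
$$\mathbb P(X_t\ne Y_t)\le C/\sqrt t.\tag{5.5}$$

A record with $s<t$ has width $g$. Hence Lemma 5.2 gives
$$\mathbb E[d(x,X_t)\mid Z=z]\le3w(z)+48g\,1\{w(z)=g\}\le51\,w(z),$$
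and likewise for $Y$. Using $d(X_t,Y_t)\le1+d(x,X_t)+d(y,Y_t)$ when the records disagree, and Lemma 5.1 again, we obtain
$$\mathbb E\,d(X_t,Y_t)\le\sum_z|\mu_h(z)-\mu_{h+1}(z)|\,(1+51w(z))\le C.\tag{5.6}$$
Thus $1-\kappa_t\le C$ for $t\le g^2$, and $\delta(g^2)\le C/g$.

For $t>g^2$, inequality (2.1) gives $1-\kappa_t\le C\operatorname{diam}(G)/g$. This proves the general bound on $M$.

If $K=4$, use the coupling above up to time $g^2$, and apply Lemma 5.3 to the remaining steps. By (5.5) and (5.6),
$$W_1(P_x^t,P_y^t)\le\mathbb E\,d(X_{g^2},Y_{g^2})+Cg\,\mathbb P(X_{g^2}\ne Y_{g^2})\le C.\qquad∎$$

## References

Alon, N., Lubotzky, A. and Wigderson, A. (2001). Semi-direct product in groups and zig-zag product in graphs: connections and applications. *Proc. 42nd IEEE FOCS*, 630–637.

Alon, N. and Roichman, Y. (1994). Random Cayley graphs and expanders. *Random Structures Algorithms* **5**, 271–284.

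Bai, Cheng and Hua (2026). Bounded-degree graphs with nonnegative Ollivier–Ricci curvature have polynomial volume growth. arXiv:2612.08697.

Brena, C., Hutchcroft, T. and Münch, F. (2026). Transitive graphs of non-negative Ollivier–Ricci curvature have polynomial growth. arXiv:2512.03968.

Brieussel, J. and Zheng, T. (2021). Speed of random walks, isoperimetry and compression of finitely generated groups. *Ann. of Math.* **193**, 1–105.

Buser, P. (1982). A note on the isoperimetric constant. *Ann. Sci. École Norm. Sup.* **15**, 213–230.

Kempton, M., Lippner, G. and Münch, F. (2019). Large scale Ricci curvature on graphs. arXiv:1906.06222.

Klartag, B., Kozma, G., Ralli, P. and Tetali, P. (2016). Discrete curvature and abelian groups. *Canad. J. Math.* **68**, 655–674.

Ledoux, M. (1994). A simple analytic proof of an inequality by P. Buser. *Proc. Amer. Math. Soc.* **121**, 951–959.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.

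Münch, F. (2023). Non-negative Ollivier curvature on graphs, reverse Poincaré inequality, Buser inequality, Liouville property, Harnack inequality and eigenvalue estimates. *J. Math. Pures Appl.* **170**. arXiv:1907.13514.

Münch, F. and Salez, J. (2023). Mixing time and expansion of non-negatively curved Markov chains. *J. Éc. polytech. Math.* **10**, 575–590.

Ollivier, Y. (2009). Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.* **256**, 810–864.

Ollivier, Y. (2010). A survey of Ricci curvature for metric spaces and Markov chains. *Adv. Stud. Pure Math.* **57**, 343–381.

Paulin, D. (2016). Mixing and concentration by Ricci curvature. *J. Funct. Anal.* **270**, 1623–1662. arXiv:1404.2802.

Salez, J. (2022). Sparse expanders have negative curvature. *Geom. Funct. Anal.* **32**. arXiv:2101.08242.
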